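# PREPARING TO LEARN: THE BEST SUCCESSOR AND THE EXACT COST OF SELF-MODIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can change how it will learn while keeping its current prediction. Recent work executes such changes in two-layer linear networks by gradient flow on internally generated targets. For one two-dimensional problem, it proves that the selected successor approaches the best attainable loss, and that erasing the relevant evidence is harmful over short training periods. It determines neither the best loss nor the cost of reaching it. We determine both in every dimension. For a rank-one target, the same orientations are optimal for every training period, and their loss has a closed form. A rotation with angles $\varphi_1\ge\varphi_2\ge\cdots$, executed in time $s$ with $p$ input coordinates, has minimum cumulative training loss exactly $\frac1{2s}\sum_j\varphi_j(\varphi_j+4\pi\lceil j/p\rceil)$. For any observation law, budget, and training period, we then determine the least expected excess loss up to explicit dimension-free factors. When the strongest learning direction is unique, the excess vanishes with experience if and only if experience identifies the target line and the budget meets an explicit threshold.

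## 1 INTRODUCTION

Self-improvement requires a system to choose a change to its own learning process and then carry it out. The choice consumes evidence, and the execution consumes training. A consistency theorem says that enough of both will succeed. It leaves open how much is needed and what success is worth.

Consider a network that will soon have to correct the drift of an instrument. Earlier records suggest the axis of the drift, although its sign is not yet known. The network should predict zero for now. It can nevertheless turn its fastest learning direction toward that axis. If its only means of changing weights is its training rule, it must train on artificial targets and finish with its prediction back at zero.

Anonymous (2027) introduced this model of self-modification in *Causal Separation*. Theorem 19 of that paper shows that the attainable changes are the rotations of the output layer. Its path consists of many small loops, obtained from the inverse function theorem. Theorem 20, its main self-improvement result, concerns two possible target lines in the plane. Records stripped of their sources leave a positive excess loss for sufficiently short training periods. Complete records give vanishing excess loss, provided that a search grid, a simulation, and the execution become increasingly accurate. Preparation costs are excluded.

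Two difficulties separate these statements from a complete answer. First, the learning response changes during training, so the fastest start need not give the lowest final loss. For rank-two targets it can fail to do so. Second, Lie algebra calculations describe the directions in which training can move (Marcotte et al., 2023), but they do not give the least effort needed for a finite change. We resolve the first difficulty with a monotone quantity and the second with a convexity argument for matrices that are self-adjoint in an indefinite form.

**Contributions.**

- **The best successor (C1).** For rank-one targets, we find the lowest attainable loss and all preparations that attain it, for every period and dimension. We bound the excess of every other preparation from both sides (Section 2; Theorem 2).
- **The exact cost (C2).** We compute the minimum training cost of every attainable self-modification and give optimal targets in closed form. We also execute the optimal response exactly in two discrete gradient steps (Section 3; Theorem 4).
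- **Necessary and sufficient conditions (C3).** We characterize the least excess loss for arbitrary evidence and budget. In the earlier protocol, this extends the impossibility result to all periods, removes the search and accuracy schedules, and gives the optimal error exponent (Section 4; Theorem 9).

## 2 THE BEST SUCCESSOR

### 2.1 Preparation and adaptation

The network is $x\mapsto WVx$, with $W\in\mathbb R^{n\times h}$, $V\in\mathbb R^{h\times p}$, $n\ge2$, and whitened inputs. A target matrix $T$ gives loss $\frac12\|T-WV\|_F^2$ and gradient flow

$$\dot W=EV^\top,\qquad \dot V=W^\top E,\qquad E=T-WV.\tag{1}$$

Initially $V=0$ and $W=W_0$, where $W_0$ is any matrix of rank $n$. Write $K_0=W_0W_0^\top$ for the initial response and $\lambda_1$ for its largest eigenvalue.

A *preparation* follows Equation 1 for time $s>0$ with internally chosen, time-dependent targets, and ends with $WV=0$. Its *cost* is the accumulated training loss $\int_0^s\frac12\|E\|_F^2\,dt$. Its endpoint is always $(QW_0,0)$ for some $Q\in SO(n)$ (Appendix A).

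During *adaptation*, this successor follows Equation 1 for a period $\tau>0$ with a fixed external target. We take $T=\sigma ub^\top$, where $\sigma>0$ and $u,b$ are unit vectors. When $p=1$, every nonzero target has this form. Let $\ell_\tau(Q,u)$ be the final loss, which does not depend on $b$.

### 2.2 The same orientation is optimal for every period

For $\lambda>0$, set $\omega_\lambda=\sqrt{\lambda^2+4\sigma^2}$ and

$$\psi_\lambda(t)=1+\frac{\lambda}{\omega_\lambda}\sinh\omega_\lambda t+\frac{\lambda^2}{\omega_\lambda^2}(\cosh\omega_\lambda t-1),\qquad \Lambda_t(\lambda)=\frac{\sigma^2}{2\psi_\lambda(t)^2}.\tag{2}$$

This is the loss of a scalar network with initial response $\lambda$. Such decoupled solutions are known (Saxe et al., 2014; Tarmoun et al., 2021). A general orientation does not decouple, because the residual and the eigenvectors of the response both move. We prove that this motion never improves on the scalar network with the same initial speed. Consequently,

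$$\min_{Q\in SO(n)}\ell_\tau(Q,u)=\Lambda_\tau(\lambda_1)\qquad\text{for every }\tau>0.\tag{3}$$

The comparison is quantitative. Define the *response deficit* $d(Q,u)=\lambda_1-u^\top QK_0Q^\top u$. With $\psi=\psi_{\lambda_1}(\tau)$ and $\omega=\omega_{\lambda_1}$,

$$\underline\kappa_\tau\,d(Q,u)\le\ell_\tau(Q,u)-\Lambda_\tau(\lambda_1)\le\overline\kappa_\tau\,d(Q,u),\qquad \underline\kappa_\tau=\frac{\sigma^2(\psi-1)}{\lambda_1\psi^3},\quad \overline\kappa_\tau=\sigma^2\tau e^{5\omega\tau}.\tag{4}$$

Both factors are positive and independent of the dimensions and the remaining spectrum. Their ratio tends to one as $\tau\to0$. Appendix B proves these statements and shows that a period-independent optimum need not exist at rank two.

## 3 THE COST OF SELF-MODIFICATION

### 3.1 Every rotation has an exact cost

A matrix $Q\in SO(n)$ rotates $m$ mutually orthogonal planes through angles $\pi\ge\varphi_1\ge\cdots\ge\varphi_m>0$ and fixes their orthogonal complement. We prove that the minimum cost of reaching $(QW_0,0)$ is

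$$\frac{\Phi_p(Q)}{2s},\qquad \Phi_p(Q)=\sum_{j=1}^m\varphi_j\Big(\varphi_j+4\pi\Big\lceil\frac jp\Big\rceil\Big).\tag{5}$$

The cost does not depend on $W_0$. An optimal preparation turns all the planes at once, using one circular error signal for each. Planes that share an input coordinate use different harmonics, and the largest angles receive the lowest ones. The input dimension is therefore a resource for self-modification: the largest value of $\Phi_p$ is of order $n+n^2/p$.

Let $\alpha(u)\in[0,\pi/2]$ be the angle between $u$ and the top eigenspace of $K_0$. The cheapest preparation attaining Equation 3 costs exactly

$$\frac{\alpha(u)\,(\alpha(u)+4\pi)}{2s}.\tag{6}$$

Its error has constant magnitude $\sqrt{\alpha(\alpha+4\pi)}/s$ and turns at angular speed $(2\pi+\alpha)/s$ in the plane of the rotation. No candidate search or simulation is needed.

### 3.2 Execution by finite steps

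The earlier analysis leaves discrete execution open. At any fixed step size, two gradient steps with opposite errors can reflect the output layer and restore $V=0$ exactly. A suitable reflection gives the response that is optimal in Equation 3. A general rotation $Q\ne I$ needs between $1+\lceil2m/p\rceil$ and $4\lceil m/p\rceil$ steps (Appendix C.5).

## 4 SELECTION FROM EXPERIENCE

### 4.1 When the best successor can be learned and afforded

Now let $u$ be random, with $\sigma$ fixed. The system has information $\mathcal I$, with any joint law, and a cost budget $B\in[0,\infty]$. By Equation 5, its executable rotations are exactly $\mathcal Q_B=\{Q:\Phi_p(Q)\le2sB\}$. Define

$$\mathcal X_\tau(\mathcal I,B)=\inf_{\widehat Q}\mathbb E\,\ell_\tau(\widehat Q,u)-\Lambda_\tau(\lambda_1),\qquad \mathcal D(\mathcal I,B)=\lambda_1-\mathbb E\max_{Q\in\mathcal Q_B}\operatorname{tr}\big(\mathbb E[uu^\top\mid\mathcal I]\,QK_0Q^\top\big).$$

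The infimum is over $\mathcal I$-measurable choices in $\mathcal Q_B$. The second quantity involves no training dynamics. For every period,

$$\underline\kappa_\tau\,\mathcal D(\mathcal I,B)\le\mathcal X_\tau(\mathcal I,B)\le\overline\kappa_\tau\,\mathcal D(\mathcal I,B).\tag{7}$$

One selection rule meets the upper bound for all periods simultaneously. Suppose that $\lambda_1$ is simple and evidence accumulates. The excess then tends to zero exactly when, almost surely, the limiting evidence determines the target line and the budget covers Equation 6 (Appendix D).

### 4.2 The two-line protocol

The protocol of Anonymous (2027) has $K_0=\operatorname{diag}(1,4)$ and $\sigma^2=2$. At $\tau=0.08$, Equation 3 gives $0.525$ to three decimals. This is the successor loss reported in their Table 2, which is thus certified at that precision as the optimum over all rotations.

With sources erased, the excess loss is at least $3(\psi-1)/(4\psi^3)$ for every $\tau>0$. This bound is $3\tau+O(\tau^2)$, so it contains the earlier short-period result. At $\tau=0.08$ it exceeds $0.108$.

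With $N$ complete records and flip probability $0<\varepsilon<1/2$, the least excess is $(4\varepsilon(1-\varepsilon))^{N/2+o(N)}$. A majority vote followed by one preparation of cost $17\pi^2/(32s)$ attains this rate.

## 5 DISCUSSION AND CONCLUSION

In this model, the benefit, the cost, and the evidence required for self-improvement can each be calculated. The best successor places its strongest response on the target line. The cost depends only on the rotation angles, the input dimension, and the time allowed. Missing evidence and an insufficient budget enter through the same response deficit, and any positive deficit leaves an excess loss after every finite period.

These conclusions concern two linear layers, whitened inputs, and one round of preparation and adaptation. The cost formula covers every attainable modification. The loss and selection results cover rank-one targets. Optimal preparation for higher-rank targets remains open.

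## AI USE STATEMENT

An AI system produced the derivations and the text. The proofs have not been formally machine-checked.

## ETHICS STATEMENT

The results are mathematical and involve no participants, data collection, or deployed system.

## REPRODUCIBILITY STATEMENT

All proofs appear in the appendices. Beyond textbook facts, they use one published convexity theorem, stated in Appendix C.3. The numerical values are evaluations of the displayed formulas.

## A THE PREPARATION PROCESS

Any error $E\in L^2([0,s];\mathbb R^{n\times p})$ is realized by the target $WV+E(t)$, held constant during differentiation. We therefore treat $E$ as the control. Let

$$\mathcal E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I_n&0\\0&-I_p\end{pmatrix},\qquad \dot g=\mathcal Eg,\quad g(0)=I.$$

Write $Z=\binom XY$ for the first $n$ columns of $g$, so that $\dot X=EY$ and $\dot Y=E^\top X$.

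**Lemma 1 (Returned endpoints).** *The solution of Equation 1 is $W=XW_0$, $V^\top=YW_0$, and $X$ is always invertible. If $WV=0$ at time $s$, then $g(s)=\operatorname{diag}(Q,Q')$ with $Q\in SO(n)$ and $Q'$ orthogonal.*

*Proof.* The formulas for $W$ and $V$ follow from uniqueness for linear equations. Since $\mathcal E^\top J+J\mathcal E=0$, we have $g^\top Jg=J$. In particular $X^\top X=I+Y^\top Y$, so $X$ is invertible, and $\det X>0$ by continuity. Thus $WV=XK_0Y^\top$ vanishes only if $Y=0$, and then $X\in SO(n)$. The remaining blocks of $g^\top Jg=J$ force the upper right block of $g$ to vanish and the lower right block to be orthogonal. □

## B FIXED-PERIOD LOSS: FULL STATEMENTS AND PROOFS

### B.1 Comparison with a scalar network

**Theorem 2 (Optimal successor at every period).** *Let $Q\in O(n)$, let $u$ be a unit vector, and put $\rho=u^\top QK_0Q^\top u$. For every $\tau>0$,*

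$$\ell_\tau(Q,u)\ge\Lambda_\tau(\rho),$$

*with equality if $u$ is an eigenvector of $QK_0Q^\top$. Equation 4 holds. Hence Equation 3 holds, and its minimizers are exactly the rotations for which $Q^\top u$ lies in the top eigenspace of $K_0$.*

*Proof.* By uniqueness, adaptation has $V=vb^\top$ and $E=eb^\top$, where

$$f=Wv,\qquad e=\sigma u-f,\qquad \dot W=ev^\top,\qquad \dot v=W^\top e.$$

The loss is nonincreasing, so $|e|\le\sigma$ and the solution exists for all time. By Lemma 1, $W$ keeps rank $n$. The matrix $K=WW^\top+|v|^2I$ is therefore positive definite, and

$$\dot e=-Ke,\qquad \dot K=ef^\top+fe^\top+2(e^\top f)I.$$

In particular, $e$ never vanishes. Set

$$r=|e|,\qquad \hat e=e/r,\qquad R=\hat e^\top K\hat e>0,\qquad w=(K-R)\hat e.$$

Then $w\perp\hat e$, $\dot r=-Rr$, and $\dot{\hat e}=-w$. Initially $r=\sigma$, $\hat e=u$, and $R=\rho$.

*A monotone quantity.* Differentiation gives $\dot R=4e^\top f-2|w|^2$. Also

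$$e^\top f=r\sigma\,\hat e^\top u-r^2=r(\sigma-r)-\tfrac12r\sigma|\hat e-u|^2.$$

Combining these identities,

$$\frac d{dt}\big[R^2-4(\sigma-r)^2\big]=-4R\big(|w|^2+r\sigma|\hat e-u|^2\big)\le0.\tag{8}$$

With $G_\lambda(r)=\sqrt{\lambda^2+4(\sigma-r)^2}$, it follows that $R\le G_\rho(r)\le G_{\lambda_1}(r)\le\omega$.

*The lower bounds.* The function $\psi_\lambda$ solves $\ddot\psi_\lambda=\omega_\lambda^2\psi_\lambda-4\sigma^2$ with $\psi_\lambda(0)=1$ and $\dot\psi_\lambda(0)=\lambda$. Hence $\dot\psi_\lambda^2=\lambda^2\psi_\lambda^2+4\sigma^2(\psi_\lambda-1)^2$. Equivalently, $z=\sigma/\psi_\lambda$ solves $\dot z=-zG_\lambda(z)$. Define the clock

$$\vartheta_\lambda(t)=\int_{r(t)}^\sigma\frac{dz}{zG_\lambda(z)}.$$

It satisfies $\frac12r(t)^2=\Lambda_{\vartheta_\lambda(t)}(\lambda)$ and $\dot\vartheta_\lambda=R/G_\lambda(r)$. For $\lambda=\rho$ we obtain $\vartheta_\rho(\tau)\le\tau$, and therefore $\ell_\tau\ge\Lambda_\tau(\rho)$.

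Write $d=\lambda_1-\rho$. Both $\sinh(x\tau)/x$ and $(\cosh(x\tau)-1)/x^2$ increase with $x>0$, so $(\psi_\lambda(\tau)-1)/\lambda$ increases with $\lambda$. Thus $\psi-\psi_\rho(\tau)\ge(\psi-1)d/\lambda_1$. Convexity of $z\mapsto\sigma^2/(2z^2)$ gives

$$\Lambda_\tau(\rho)-\Lambda_\tau(\lambda_1)\ge\frac{\sigma^2}{\psi^3}\big(\psi-\psi_\rho(\tau)\big)\ge\underline\kappa_\tau d.$$

*The upper bound.* We have $\dot w=(\dot K-\dot R)\hat e-(K-R)w$ and $w^\top\dot K\hat e=r\sigma\,w^\top u$. Therefore

$$\frac d{dt}|w|^2\le2r\sigma\,w^\top u+2R|w|^2,\qquad \frac d{dt}|\hat e-u|^2=2w^\top u.$$

Let $\Gamma=|w|^2+\sigma^2|\hat e-u|^2$. Since $|w^\top u|=|w^\top(u-\hat e)|\le|w||\hat e-u|$,

$$\dot\Gamma\le(2R+2\sigma)\Gamma\le3\omega\Gamma,\qquad \Gamma(0)=u^\top K(0)^2u-\rho^2\le\rho d.$$

If $u$ is an eigenvector of $K(0)$, then $\Gamma\equiv0$. Equation 8 gives $R=G_\rho(r)$, which proves the equality case.

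In general, integrating Equation 8 gives $G_\rho^2-R^2\le\frac43(e^{3\omega t}-1)\rho d$. Using $G_\rho\ge\rho$, $G_{\lambda_1}-G_\rho\le d$, and Bernoulli's inequality,

$$0\le G_{\lambda_1}-R\le\big[1+\tfrac43(e^{3\omega t}-1)\big]d\le e^{4\omega t}d.$$

Since $G_{\lambda_1}\ge\lambda_1$, this yields $0\le\tau-\vartheta_{\lambda_1}(\tau)\le\tau e^{4\omega\tau}d/\lambda_1$. On $[0,\tau]$,

$$|\partial_t\Lambda_t(\lambda_1)|=\sigma^2\dot\psi_{\lambda_1}/\psi_{\lambda_1}^3\le\sigma^2\lambda_1e^{\omega\tau}.$$

Multiplying the last two bounds proves $\ell_\tau-\Lambda_\tau(\lambda_1)\le\overline\kappa_\tau d$.

Finally, $d=0$ exactly when $Q^\top u$ is a top eigenvector of $K_0$. Such a rotation exists because $n\ge2$. □

### B.2 The rank condition is needed

**Proposition 3 (Dependence on the period at rank two).** *Let $W_0=\operatorname{diag}(\sqrt{\lambda_1},\sqrt{\lambda_2})$ and $T=\operatorname{diag}(\sigma_1,\sigma_2)$, with $\lambda_1>\lambda_2>0$ and $\sigma_1>\sigma_2>0$. No rotation minimizes the successor loss for every $\tau>0$.*

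*Proof.* Such a rotation would maximize the initial decrease $\operatorname{tr}(TT^\top QK_0Q^\top)$, so it would be $\pm I$. For $Q=\pm I$, the flow separates into scalar problems with parameters $(\lambda_1,\sigma_1)$ and $(\lambda_2,\sigma_2)$. For a quarter turn, the pairs are $(\lambda_2,\sigma_1)$ and $(\lambda_1,\sigma_2)$. By Equation 2, each scalar loss is asymptotic to a positive multiple of $\exp(-2\tau\sqrt{\lambda^2+4\sigma^2})$. The pair $(\lambda_2,\sigma_2)$ is strictly the slowest of the four, so the quarter turn is better for large $\tau$. □

## C THE MINIMUM COST OF A PREPARATION

**Theorem 4 (Exact cost).** *For every $Q\in SO(n)$, $p\ge1$, and $s>0$, the minimum cost of a preparation ending at $(QW_0,0)$ is $\Phi_p(Q)/(2s)$. It is attained by an explicit smooth error of constant norm.*

Replacing $E(t)$ by $sE(st)$ gives a preparation of duration one with the same endpoint and $s$ times the cost. We therefore take $s=1$ and prove that $\min\|E\|_{L^2}^2=\Phi_p(Q)$.

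Call $E(t)=e^{tA}C$, with $A$ real and skew-symmetric, a *rotating error*. It has $\|E\|_{L^2}=\|C\|_F$, and differentiation verifies

$$g(t)=\begin{pmatrix}e^{tA}&0\\0&I_p\end{pmatrix}e^{-tM},\qquad M=\begin{pmatrix}A&-C\\-C^\top&0\end{pmatrix}.\tag{9}$$

### C.1 An explicit preparation

First let $p=1$. Choose an orthonormal basis of each rotation plane so that $Q$ acts on plane $k$ as $e^{\varphi_k\mathsf J}$, where $\mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Define

$$a_k=2\pi k+\varphi_k,\qquad c_k^2=\frac{\prod_{j=1}^m(a_k^2-4\pi^2j^2)}{\prod_{j\ne k}(a_k^2-a_j^2)}.\tag{10}$$

The quotient is positive because $2\pi k<a_k<2\pi(k+1)$. On plane $k$, let $A=a_k\mathsf J$ and let $C$ have coordinates $(c_k,0)^\top$. Let both vanish on the fixed space of $Q$.

Partial fractions give

$$\prod_k\frac{x-4\pi^2k^2}{x-a_k^2}=1+\sum_k\frac{c_k^2}{x-a_k^2}.$$

Comparing coefficients of $1/x$ at infinity,

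$$\|C\|^2=\sum_k(a_k^2-4\pi^2k^2)=\sum_k\varphi_k(\varphi_k+4\pi k).$$

Restrict $M$ to the rotation planes and the input coordinate; it vanishes on their complement. A Schur complement and the same identity at $x=-z^2$ give

$$\det(z-M)=z\prod_k(z^2+a_k^2)\Big(1-\sum_k\frac{c_k^2}{z^2+a_k^2}\Big)=z\prod_k(z^2+4\pi^2k^2).$$

These roots are simple and lie in $2\pi i\mathbb Z$, so $e^M=I$. Equation 9 gives $g(1)=\operatorname{diag}(e^A,1)=\operatorname{diag}(Q,1)$.

For general $p$, assign planes $l,l+p,l+2p,\dots$ to input coordinate $l$, and apply the construction to each group. The groups occupy orthogonal blocks of $M$. Plane $j$ is number $\lceil j/p\rceil$ in its group, so $\|C\|_F^2=\Phi_p(Q)$.

### C.2 Rotating errors suffice

**Lemma 5 (Reduction).** *If $E$ reaches $(QW_0,0)$, then some rotating error with $\|C\|_F\le\|E\|_{L^2}$ also reaches it.*

*Proof.* The endpoint $Z(1)$ is weakly sequentially continuous in the control. Indeed, along a weakly convergent sequence, Gronwall's inequality makes the trajectories bounded and equicontinuous. Every uniform subsequential limit solves the limiting integral equation, whose solution is unique.

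Put $Z_Q=\binom Q0$. For each $\gamma>0$, the functional

$$\widetilde E\longmapsto\tfrac12\|\widetilde E\|_{L^2}^2+\tfrac\gamma2\|Z_{\widetilde E}(1)-Z_Q\|_F^2$$

consequently has a minimizer $E_\gamma$. Comparison with $E$ gives $\|E_\gamma\|_{L^2}\le\|E\|_{L^2}$ and $Z_{E_\gamma}(1)\to Z_Q$ as $\gamma\to\infty$.

Along the trajectory of $E_\gamma$, set

$$\binom{P_1}{P_2}(t)=-\gamma\,g(t)^{-\top}g(1)^\top\big(Z(1)-Z_Q\big).$$

Then $\dot P_1=-E_\gamma P_2$ and $\dot P_2=-E_\gamma^\top P_1$. The endpoint variation is $\int_0^1g(1)g(t)^{-1}\,\delta\mathcal E\,Z\,dt$, so stationarity gives

$$E_\gamma=P_1Y^\top+XP_2^\top.$$

Define the skew matrices $A_\gamma=P_1X^\top-XP_1^\top$ and $A'=P_2Y^\top-YP_2^\top$. Direct differentiation yields

$$\dot A_\gamma=0,\qquad \dot A'=0,\qquad \dot E_\gamma=A_\gamma E_\gamma-E_\gamma A'.$$

Since $Y(0)=0$, we have $A'=0$. Thus $E_\gamma=e^{tA_\gamma}C_\gamma$ with $\|C_\gamma\|_F\le\|E\|_{L^2}$.

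Put $A_\gamma$ in real normal form. Along a sequence $\gamma\to\infty$, the orthonormal bases and the matrices $C_\gamma$ converge, and each block frequency converges in $[0,\infty]$. Blocks of $E_\gamma$ with a finite limiting frequency converge uniformly. The other blocks converge weakly to zero by the Riemann–Lebesgue lemma. The weak limit is therefore a rotating error with the required norm bound. Weak continuity gives it the endpoint $Z_Q$. □

### C.3 A spectral inequality for an indefinite form

We use the following extension of Kirwan's convexity theorem.

**Convexity theorem** (Lerman et al., 1998, Theorem 1.1). *Let a compact connected Lie group have a Hamiltonian action on a connected symplectic manifold, with a proper moment map. The intersection of the image of the moment map with a closed Weyl chamber is convex.*

**Lemma 6 (Spectral displacement).** *Let $a$ be a Hermitian $n'\times n'$ matrix, $c\in\mathbb C^{n'\times p'}$, and $\phi\in\mathbb R$. Suppose that*

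$$H=\begin{pmatrix}a&c\\-c^*&0\end{pmatrix}$$

*is diagonalizable with spectrum in $\phi+2\pi\mathbb Z$. Then there are $\delta\in\mathbb R^{n'}$ and finitely many matrices $F_k\in\mathbb C^{n'\times p'}$, indexed by nonzero integers, such that the $e^{i\delta_j}$ are the eigenvalues of $e^{i(a-\phi)}$ and*

$$\operatorname{diag}(\delta)=\sum_{k\ne0}\frac{F_kF_k^*}{2\pi k},\qquad 2\|c\|_F^2\ge|\delta|^2+2\sum_{k\ne0}\|F_k\|_F^2.\tag{11}$$

*Proof.* If $n'=0$ or $p'=0$, take $\delta=0$. Otherwise let $J=\operatorname{diag}(I_{n'},-I_{p'})$. The matrix $JH$ is Hermitian, so the eigenspaces of $H$ are $J$-orthogonal. They span the space, so $J$ is nondegenerate on each. A $J$-orthonormal eigenbasis shows that $H$ is conjugate under $U(n',p')$ to

$$H_0=\operatorname{diag}(\mu,\nu),\qquad \mu\in\mathbb R^{n'},\quad \nu\in\mathbb R^{p'}.$$

Order each of $\mu,\nu$ decreasingly. Define $\delta$ so that $\mu+\delta$ is the decreasing spectrum of $a$. Since $\mu_j\in\phi+2\pi\mathbb Z$, the claim about $e^{i\delta_j}$ holds.

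*Convexity.* Let $\mathcal O$ be the $U(n',p')$-conjugacy class of $H_0$. It is connected because the group is connected. It is also closed. A limit of its elements is $J$-self-adjoint and is annihilated by the minimal polynomial of $H_0$. The spectral projections $\Pi$ are fixed polynomials in the matrix, so they converge and keep their ranks. The Hermitian matrices $J\Pi$ then keep their signatures, and these signatures determine the class.

Each element of $\mathcal O$ has Hermitian diagonal blocks $a',b'$ and off-diagonal blocks $c',-c'^*$. The trace of its square gives

$$2\|c'\|_F^2=\|a'\|_F^2+\|b'\|_F^2-|\mu|^2-|\nu|^2.\tag{12}$$

The trace form identifies $i\mathcal O$ with a coadjoint orbit of $U(n',p')$, which carries its standard symplectic form. The action of $U(n')\times U(p')$ is Hamiltonian, and its moment map is the projection to $(a',b')$. This map is proper by closedness and Equation 12. The convexity theorem says that the pairs of decreasing spectra of $(a',b')$ form a convex set.

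This set contains $(\mu,\nu)$ and $(\mu+\delta,0)$. Hence, for each $0<\epsilon\le1$, the class contains a matrix

$$H_\epsilon=\begin{pmatrix}\operatorname{diag}(\mu+\epsilon\delta)&c_\epsilon\\-c_\epsilon^*&(1-\epsilon)\operatorname{diag}(\nu)\end{pmatrix}.$$

With $\beta=\langle\mu,\delta\rangle-|\nu|^2$, Equation 12 applied to $H_\epsilon$ and $H$ gives

$$2\|c_\epsilon\|_F^2=2\epsilon\beta+\epsilon^2(|\delta|^2+|\nu|^2),\qquad 2\|c\|_F^2=2\beta+|\delta|^2+|\nu|^2.\tag{13}$$

Along a sequence $\epsilon\to0$, the matrices $c_\epsilon/\sqrt\epsilon$ therefore converge to a matrix $F$ with $\|F\|_F^2=\beta$.

*The limit.* Fix an eigenvalue $\xi$ of $H_0$. Let $S$ be the set of diagonal positions where $H_0$ equals $\xi$, and let $S^c$ be its complement. The block $(H_\epsilon-\xi)_{S^cS^c}$ converges to an invertible diagonal matrix. Since $H_\epsilon$ is conjugate to $H_0$, the rank of $H_\epsilon-\xi$ is $|S^c|$. For small $\epsilon$, its Schur complement must vanish:

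$$(H_\epsilon-\xi)_{SS}=(H_\epsilon)_{SS^c}\big[(H_\epsilon-\xi)_{S^cS^c}\big]^{-1}(H_\epsilon)_{S^cS}.$$

The outer factors on the right are $O(\sqrt\epsilon)$, so the left side is $O(\epsilon)$. It follows that $F_{jl}=0$ whenever $\mu_j=\nu_l=\xi$. For $\mu_j=\mu_{j'}=\xi$, divide entry $(j,j')$ by $\epsilon$ and pass to the limit:

$$\delta_j\mathbf 1\{j=j'\}=\sum_{l:\,\nu_l\ne\xi}\frac{F_{jl}\overline{F_{j'l}}}{\xi-\nu_l}.$$

Define $(F_k)_{jl}=F_{jl}\mathbf 1\{\mu_j-\nu_l=2\pi k\}$. Entry $(j,j')$ of $F_kF_k^*$ vanishes unless $\mu_j=\mu_{j'}$. The last display, taken over all $\xi$, is thus the identity in Equation 11. Also $\sum_{k\ne0}\|F_k\|_F^2=\beta$, so Equation 13 gives the inequality. □

### C.4 The matching lower bound

*Proof of Theorem 4.* Appendix C.1 attains the claimed value. By Lemma 5, it remains to bound a rotating error that reaches $(QW_0,0)$. Lemma 1 and Equation 9 give

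$$e^M=\operatorname{diag}(Q^{-1}e^A,\;Q'^{-1}).$$

This matrix is orthogonal and block diagonal. Its complex eigenspaces are mutually orthogonal, and each is the sum of a subspace of $\mathbb C^n$ and a subspace of $\mathbb C^p$. Each is invariant under $M$.

On the eigenspace with eigenvalue $e^{i\phi}$, the matrix $H=-iM$ satisfies $e^{iH}=e^{i\phi}I$. It is therefore diagonalizable there, with spectrum in $\phi+2\pi\mathbb Z$. In orthonormal bases of the two subspaces it has the form required by Lemma 6, and $Q$ acts on the first subspace as $e^{i(a-\phi)}$.

Apply the lemma on every eigenspace and take direct sums. We obtain $\delta\in\mathbb R^n$ and $F_k\in\mathbb C^{n\times p}$ satisfying Equation 11 with $C$ in place of $c$. The numbers $e^{i\delta_j}$ are the eigenvalues of $Q$. Relabel so that $|\delta_1|\ge\cdots\ge|\delta_n|$.

For each integer $q\ge1$, the terms of Equation 11 with $|k|<q$ have total rank at most $2p(q-1)$. Weyl's singular value inequality and the triangle inequality for the nuclear norm give

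$$\sum_{j>2p(q-1)}|\delta_j|\le\Big\|\sum_{|k|\ge q}\frac{F_kF_k^*}{2\pi k}\Big\|_*\le\sum_{|k|\ge q}\frac{\|F_k\|_F^2}{2\pi|k|}.$$

Sum over $q$. Index $j$ occurs $\lceil j/(2p)\rceil$ times on the left, and index $k$ occurs $|k|$ times on the right. Hence $\sum_k\|F_k\|_F^2\ge2\pi\sum_j\lceil j/(2p)\rceil|\delta_j|$, and

$$2\|C\|_F^2\ge\sum_{j=1}^n|\delta_j|\Big(|\delta_j|+4\pi\Big\lceil\frac j{2p}\Big\rceil\Big).$$

Every real argument of $e^{\pm i\varphi_j}$ has absolute value at least $\varphi_j$. Thus $|\delta_{2j-1}|\ge|\delta_{2j}|\ge\varphi_j$ for $j\le m$. At both of these indices the ceiling equals $\lceil j/p\rceil$. The right side is therefore at least $2\Phi_p(Q)$. □

**Corollary 7 (Cheapest optimal successor).** *For every $\tau>0$, the least cost of a preparation with $\ell_\tau(Q,u)=\Lambda_\tau(\lambda_1)$ is given by Equation 6.*

*Proof.* By Theorem 2, $Q^\top u$ must be a top eigenvector, so $u^\top Q^\top u\le\cos\alpha(u)$. The symmetric part of $Q$ has least eigenvalue $\cos\varphi_1$, where $\varphi_1=0$ if $Q=I$. Hence $\varphi_1\ge\alpha(u)$, and Theorem 4 gives the lower bound. The plane rotation taking a nearest unit top eigenvector to $u$ attains it. □

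### C.5 Exact discrete execution

For a fixed step size $\eta>0$, gradient descent is $W^+=W+\eta EV^\top$, $V^+=V+\eta W^\top E$.

**Proposition 8 (Finite steps).** *Two steps suffice to reach a state with $V=0$ whose adaptation loss is $\Lambda_\tau(\lambda_1)$ for every $\tau$. For $Q\in SO(n)$ with $m\ge1$ rotation planes, the least number of steps reaching $(QW_0,0)$ lies between $1+\lceil2m/p\rceil$ and $4\lceil m/p\rceil$.*

*Proof.* Let $\Pi$ be an orthogonal projection of rank at most $p$, and write $\Pi=UU^\top$ with $U\in\mathbb R^{n\times p}$. The errors $\sqrt2\,U/\eta$ and $-\sqrt2\,U/\eta$ produce

$$(W,0)\longmapsto(W,\sqrt2\,W^\top U)\longmapsto\big((I-2\Pi)W,\,0\big).$$

A reflection with $\operatorname{rank}\Pi\le1$ takes a unit top eigenvector of $K_0$ to $u$. Theorem 2 gives the first claim.

Each plane rotation is a product of two reflections within that plane. Treating up to $p$ planes at a time gives the upper bound. For the lower bound, the first step leaves $W$ unchanged, and each later step changes it by a matrix of rank at most $p$. The total change $(Q-I)W_0$ has rank $2m$. □

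## D SELECTION WITH ARBITRARY EVIDENCE

### D.1 The general criterion

Information is a sigma-algebra $\mathcal I$. Independent internal randomness may be included in it without changing $\Sigma=\mathbb E[uu^\top\mid\mathcal I]$. The set $\mathcal Q_B$ contains $I$, and it is compact because $\Phi_p$ is continuous.

**Theorem 9 (Learnable and affordable self-improvement).**

1. *Equation 7 holds for every $\mathcal I$, $B$, and $\tau>0$. A rule maximizing $\operatorname{tr}(\Sigma QK_0Q^\top)$ over $\mathcal Q_B$ meets its upper bound for all $\tau$.*
2. *Suppose that $\lambda_1$ is simple and $\mathcal I_N$ increases to $\mathcal I_\infty$. For any $\tau>0$, we have $\mathcal X_\tau(\mathcal I_N,B)\to0$ if and only if, almost surely,*

$$\mathbb E[uu^\top\mid\mathcal I_\infty]=uu^\top\qquad\text{and}\qquad\alpha(u)\big(\alpha(u)+4\pi\big)\le2sB.$$

*Proof.* For an $\mathcal I$-measurable choice in $\mathcal Q_B$,

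$$\mathbb E\,d(\widehat Q,u)=\lambda_1-\mathbb E\operatorname{tr}(\Sigma\widehat QK_0\widehat Q^\top)\ge\mathcal D(\mathcal I,B).$$

Equality holds for a maximizing rule. A measurable one exists by compactness and continuity, and Theorem 4 executes it within the budget. Taking expectations in Equation 4 proves the first part.

Martingale convergence gives $\mathbb E[uu^\top\mid\mathcal I_N]\to\Sigma_\infty=\mathbb E[uu^\top\mid\mathcal I_\infty]$ almost surely. By bounded convergence, $\mathcal D(\mathcal I_N,B)\to\mathcal D(\mathcal I_\infty,B)$. By the first part, the excess tends to zero exactly when this limit is zero.

Let $q$ be a unit top eigenvector of $K_0$. The matrix $\Sigma_\infty$ is positive semidefinite with trace one, and $\lambda_1$ is simple. The limit is therefore zero exactly when, almost surely, $\Sigma_\infty=(Qq)(Qq)^\top$ for some $Q\in\mathcal Q_B$. The identity

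$$\mathbb E\|uu^\top-\Sigma_\infty\|_F^2=1-\mathbb E\|\Sigma_\infty\|_F^2$$

shows that $\Sigma_\infty$ has rank one almost surely if and only if it equals $uu^\top$ almost surely. The remaining requirement is $Qq=\pm u$ for some $Q\in\mathcal Q_B$. By Corollary 7, this is the stated budget condition. □

### D.2 The earlier protocol

In Appendices E.4 and E.5 of Anonymous (2027), $W_0=\operatorname{diag}(1,2)$ and $p=1$. The target is $\pm(1,-\theta)^\top$ for a uniform hidden sign $\theta$. Source-erased records are independent of $\theta$. Apart from independent randomness, complete records are equivalent to $\theta\zeta_1,\dots,\theta\zeta_N$. The signs $\zeta_i$ are independent and equal $-1$ with probability $\varepsilon<1/2$.

**Corollary 10 (Two target lines).** *Let $P_{\rm err}$ be the Bayes error for $\theta$ given $\mathcal I$, and let $B\ge17\pi^2/(32s)$. For every $\tau>0$,*

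$$\frac{3(\psi-1)}{2\psi^3}\,P_{\rm err}\le\mathcal X_\tau(\mathcal I,B)\le\big(\Lambda_\tau(1)-\Lambda_\tau(4)\big)P_{\rm err}.$$

*With sources erased, $P_{\rm err}=1/2$. With complete records and $0<\varepsilon<1/2$, $P_{\rm err}=(4\varepsilon(1-\varepsilon))^{N/2+o(N)}$. If $\varepsilon=0$, one complete record gives zero excess.*

*Proof.* The two lines are orthogonal, so the eigenvalues of $\Sigma$ are the two posterior probabilities. If $\pi_{\min}$ is the smaller one, the maximum of $\operatorname{tr}(\Sigma QK_0Q^\top)$ is $4-3\pi_{\min}$. It is attained by aligning with the more probable line. This rotation has angle $\pi/4$ and costs $17\pi^2/(32s)$. Thus $\mathcal D=3P_{\rm err}$, and Theorem 9 gives the lower bound.

Under this rule, $u$ is an eigenvector of the response, with eigenvalue $4$ after a correct choice and $1$ otherwise. The equality case of Theorem 2 gives the upper bound.

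For complete records, majority vote is a Bayes rule and

$$P_{\rm err}=\frac12\sum_{k=0}^N\binom Nk\min\big\{\varepsilon^k(1-\varepsilon)^{N-k},\ \varepsilon^{N-k}(1-\varepsilon)^k\big\}.$$

Bounding each minimum by the geometric mean gives $P_{\rm err}\le\frac12(4\varepsilon(1-\varepsilon))^{N/2}$. The term $k=\lceil N/2\rceil$, for which $\binom Nk\ge2^N/(N+1)$, gives the same exponent from below. □

## E SCOPE AND RELATION TO EARLIER WORK

### E.1 Learning dynamics

The preparation model, the rotation orbit, the two-line protocol, and the conditional trace criterion for initial speed are due to Anonymous (2027). Theorem 4 strengthens their Theorem 19. Theorems 2 and 9 with Corollary 10 strengthen both parts of their Theorem 20. Zhao et al. (2024) study how loss-preserving changes of parameters affect later optimization.

Lemma 1 is a form of the balancedness law (Du et al., 2018). Marcotte et al. (2023) compute the associated two-layer Lie algebra, and Nguyen & Montúfar (2026) study conservation laws through parameter symmetries. These works concern invariants and do not supply a minimum cost.

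Exact training solutions are available for decoupled or specially structured initializations (Saxe et al., 2014; Tarmoun et al., 2021; Kunin et al., 2024). Imbalance-based analyses guarantee a rate of decrease and so bound the loss from above (Min et al., 2021; Al Mamun et al., 2027). Optimality needs a lower bound valid for every orientation, which Equation 8 supplies. Following the Rayleigh quotient of a residual is an idea from the logarithmic convexity method (Agmon & Nirenberg, 1967).

### E.2 Shortest loops with a prescribed rotation

By Lemma 1, a preparation is a continuous product of Lorentz boosts in $O(n,p)$, and its endpoint is a Thomas–Wigner rotation. Minimizing its cost is an isoholonomic problem in the sense of Montgomery (1990), posed on a noncompact symmetric space. The rotating form of the extremals is classical (Montgomery, 1990; Boscain et al., 2002). The difficulty is to decide which extremal is globally optimal.

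For $n=2$ and $p=1$, Equation 5 is the hyperbolic isoperimetric relation, and the corresponding distances are known (Grong & Vasil'ev, 2009; Berestovskii & Zubareva, 2015). For $p=1$, its part linear in the angles is the distance formula for free step-two Carnot groups (Brockett, 1982; Rizzi & Serres, 2016). The assignment of larger angles to lower harmonics comes from that setting. Sönnerborn (2024) gives tight constructions for compact complex Grassmannians when the codimension is at least the dimension. We know of no earlier formula for $O(n,p)$ with general $n$ and $p$.

Projections of elliptic orbits were studied by Duflo et al. (1984) and Deltour (2011). Lemma 6 follows the principle that a moment set lies in its local cone at any of its points (Sjamaar, 1998), and computes the required constraint directly.

### E.3 Analytical scope

Cost means accumulated loss on the internal targets, and excludes the arithmetic used to form them. Equations 3 and 5 concern preparation by gradient flow. Finite steps can leave the rotation orbit, as the reflections in Proposition 8 do, so that proposition establishes exact execution without claiming optimal loss among all discrete preparations. The two factors in Equation 4 separate as $\tau$ grows. They determine the dependence on evidence and budget at each fixed period, but not the exact excess of an imperfect choice.
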